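\documentclass[11pt,leqno]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gsm}{\gamma_{\mathrm{sm}}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\qedline}{\begin{flushright}q.e.d.\end{flushright}}

\title{A scaling proof of the closed-form Frank-Wolfe steps\\ for SVM-type multi-category classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multi-category support vector machine (MC-SVM) and its variants can be trained by running the Frank-Wolfe method on the Fenchel dual. Tajima, Hirohashi, Zara and Kato proved that direction finding and line search then have closed forms for a large class of losses, and also for their Moreau envelopes. This study gives a simpler proof. Every loss in the class doubles when its argument is moved twice as far from a fixed point. One change of variable therefore yields a linear equation for the convex conjugate, and both steps follow by expanding a square. The dual feasible region is never computed. The proof needs only the definitions of a conjugate and a subgradient, with no separation, minimax or duality theorem. Two misprints in the smoothed update are also corrected.
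\end{abstract}

\section{Background and Motivation}

A multi-category classifier gives a score to each of $m$ categories and predicts the highest-scoring ones. Crammer and Singer~\cite{CS} learned all the scores through one convex problem, the MC-SVM. Other loss functions led to variants such as the ranking machine of Usunier et al.~\cite{UBG} and the top-$k$ SVM of Lapin et al.~\cite{LHS}. The Frank-Wolfe method~\cite{FW} is attractive for the duals of these problems, provided that its two subproblems, direction finding and line search, can be solved cheaply.

Lacoste-Julien et al.~\cite{LJSP} solved both subproblems for the structured SVM, using a Lagrange dual over a product of probability simplexes. Bach~\cite{Bach} showed that the dual direction is a subgradient of the loss whenever the conjugate of the loss is linear on its domain, and noted that max-margin losses have this property. Kato and Hirohashi~\cite{KH} obtained closed forms for the weighted top-$k$ SVM. Tajima et al.~\cite{THZK} extended them to all \emph{max dot over simplex-type} (mdos-type) losses and their Moreau envelopes. This is the main theorem of~\cite{THZK}, and it appears below as Theorems~\ref{thm:fw} and~\ref{thm:sm}.

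The usual first step in this literature is to find the conjugate of the loss together with the polytope on which it is finite. That step can be delicate. For the top-$k$ loss, the derivation in~\cite{LHS} uses a Lagrangian, a minimax exchange and a pseudoinverse, and Kato and Hirohashi~\cite{KH} later reported that the resulting algorithm can miss the optimum.

The contribution of this study is a proof that does without the polytope. It uses a single property of an mdos-type loss $\Phi$ with true category $y$:
\begin{equation}\label{eq:double}
 \Phi(2s-e_y\,;\,y)=2\,\Phi(s\,;\,y)\qquad\text{for all }s\in\bR^m .
\end{equation}
Substituting \eqref{eq:double} into the definition of the conjugate gives $\Phi^*(-u;y)=2\Phi^*(-u;y)+u_y$. This determines the conjugate wherever it is finite, and the Frank-Wolfe steps require nothing more.

The ingredients are classical. Scaling is the textbook reason why the conjugate of a positively homogeneous function is an indicator function~\cite[Section~13]{Rock}. The link between directions and subgradients is the equality case of the Fenchel-Young inequality, as in~\cite{Bach}. The line search maximizes a parabola, as in~\cite{LJSP,THZK}. What is added here is the observation that scaling about $e_y$, directly in the score space, removes the rest of the argument.

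\medskip\noindent\textbf{Notation: }
We write $[m]:=\{1,\dots,m\}$, $e_j$ for the $j$-th standard basis vector, $\one$ for the all-ones vector and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. The conjugate of $f$ is $f^*(v):=\sup_s\{\langle v,s\rangle-f(s)\}$. A vector $v$ is a subgradient at $s$, written $v\in\partial f(s)$, if $f(s')\ge f(s)+\langle v,s'-s\rangle$ for all $s'$. Rearranged, this inequality says that \emph{the supremum defining $f^*(v)$ is attained at $s$}.

\section{Methods and Technical Solutions}

\subsection{MC-SVM and its Variants}

This section fixes the learning problem, following~\cite{THZK}. Training example $i\in[n]$ has a category $y_i\in[m]$ and a feature matrix $\Psi_i\in\bR^{d\times m}$. Given $\lambda>0$ and convex losses $\Phi(\cdot\,;y):\bR^m\to\bR$, the classifier minimizes
\[
 P(w):=\frac\lambda2\|w\|^2+\frac1n\sum_{i=1}^n\Phi(\Psi_i^\top w\,;\,y_i).
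\]

\noindent\textbf{Fenchel dual: }
For $A=[\alpha_1,\dots,\alpha_n]\in\bR^{m\times n}$, the dual objective is
\begin{equation}\label{eq:D}
 D(A):=-\frac\lambda2\|w(A)\|^2-\frac1n\sum_{i=1}^n\Phi^*(-\alpha_i\,;\,y_i),
 \qquad w(A):=\frac1{\lambda n}\sum_{i=1}^n\Psi_i\alpha_i .
\end{equation}
It is finite exactly on the feasible region
\[
 \dom(-D)=F_{y_1}\times\dots\times F_{y_n},\qquad
 F_y:=\{u\in\bR^m\mid\Phi^*(-u\,;\,y)<\infty\}.
\]
This region is convex, because a conjugate is a supremum of affine functions.

\medskip\noindent\textbf{Top-$k$ and Usunier SVMs: }
Define the margin vector
\[
 z=z(s\,;\,y):=\one-e_y+s-s_y\one ,
\]
and let $\pi$ be a permutation with $z_{\pi(1)}\ge\dots\ge z_{\pi(m)}$. For weights $\rho_1\ge\dots\ge\rho_m\ge0$, the weighted top-$k$ hinge loss and the weighted Usunier loss are
\[
 \Phi_{\mathrm{wtk}}(s;y):=\max\Big\{0,\sum_{j=1}^m\rho_jz_{\pi(j)}\Big\},\qquad
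 \Phi_{\mathrm{wu}}(s;y):=\sum_{j=1}^m\rho_j\max\{0,z_{\pi(j)}\}.
\]
The unweighted versions take $\rho_j=1/k$ for $j\le k$ and $\rho_j=0$ otherwise. Since $z_y=0$, the case $k=1$ is the max hinge loss $\max_jz_j$, which is also the structured hinge loss with 0/1 costs.

\subsection{Max Dot Over Simplex-Type Loss Functions}

The class of losses introduced in~\cite{THZK} is as follows.

\begin{definition}
A loss $\Phi$ is mdos-type if, for some nonempty compact set $\mathcal B\subset\bR^m$,
\[
 \Phi(s\,;\,y)=\max_{\beta\in\mathcal B}\,\langle\beta,z(s\,;\,y)\rangle
 \qquad\text{for all }s\in\bR^m,\ y\in[m].
\]
\end{definition}

In~\cite{THZK} the set $\mathcal B$ is a polytope, called a simplex there. Its shape plays no role here. Since
\[
 z(2s-e_y\,;\,y)=\one-2e_y+2s-(2s_y-1)\one=2\,z(s\,;\,y),
\]
\emph{every mdos-type loss satisfies \eqref{eq:double}}.

A subgradient is also at hand. If $\beta$ attains the maximum at $s$, the affine function $\langle\beta,z(\cdot\,;y)\rangle$ lies below $\Phi(\cdot\,;y)$ and touches it at $s$. Hence $\beta-\langle\one,\beta\rangle e_y\in\partial\Phi(s;y)$.

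The next result recovers the examples of~\cite{THZK} and finds such a $\beta$ with one sort. The proof of the main theorem does not depend on it.

\begin{theorem}\label{thm:mdos}
The losses $\Phi_{\mathrm{wtk}}$ and $\Phi_{\mathrm{wu}}$, and hence their special cases above, are mdos-type with $\mathcal B$ a polytope. The maximum is attained at $\beta=\sum_{j\in J}\rho_je_{\pi(j)}$. For $\Phi_{\mathrm{wtk}}$, take $J=[m]$ if the loss is positive and $J=\emptyset$ otherwise. For $\Phi_{\mathrm{wu}}$, take $J=\{j\mid z_{\pi(j)}>0\}$.
\end{theorem}
The proof is in Section~\ref{sec:pf-mdos}.

\subsection{Frank-Wolfe Algorithm}

Consider one iteration, starting from a feasible point $A$. The direction finding step solves
\begin{equation}\label{eq:dir}
 \max_{U\in\dom(-D)}\ \langle\nabla D(A),U-A\rangle .
\end{equation}
Write $U=[u_1,\dots,u_n]$ and $\Delta A:=U-A$. The line search step solves
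\begin{equation}\label{eq:line}
 \max_{\gamma\in[0,1]}\ D(A+\gamma\Delta A),
\end{equation}
and the next iterate is $A+\gamma\Delta A$. Since $D=-\infty$ outside the feasible region, the objective of \eqref{eq:dir} means the right derivative of $D(A+\gamma\Delta A)$ at $\gamma=0$. Equivalently, $\nabla D$ is the gradient of any smooth function that agrees with $D$ on that region, which is how it is used in~\cite{THZK}.

\begin{theorem}\label{thm:fw}
Let $\Phi$ be mdos-type or, more generally, satisfy \eqref{eq:double}. Let $A$ be feasible and put $s_i:=\Psi_i^\top w(A)$. Then every choice of
\begin{equation}\label{eq:u}
 u_i\in-\partial\Phi(s_i\,;\,y_i),\qquad i\in[n],
\end{equation}
solves \eqref{eq:dir}. The step
\begin{equation}\label{eq:gamma}
 \gamma=\max\big(0,\min(1,g/h)\big)
\end{equation}
solves \eqref{eq:line}, where
\begin{equation}\label{eq:gh}
 g:=\sum_{i=1}^n\langle u_i-\alpha_i,\,e_{y_i}-s_i\rangle,\qquad
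 h:=\lambda n\|w(\Delta A)\|^2 .
\end{equation}
When $h=0$, read \eqref{eq:gamma} as $\gamma=1$ if $g>0$ and $\gamma=0$ otherwise.
\end{theorem}
The proof is in Section~\ref{sec:pf-fw}.

\subsection{Extension to Moreau Envelope}\label{sec:moreau}

For a smoothing parameter $\gsm\ge0$, the Moreau envelope of the loss is
\[
 \Phi_{\mathrm m}(\cdot\,;\,y):=\Big(\Phi^*(\cdot\,;\,y)+\frac{\gsm}2\|\cdot\|^2\Big)^* .
\]
Let $D_{\mathrm m}$ be the dual objective \eqref{eq:D} with $\Phi_{\mathrm m}$ in place of $\Phi$.

\begin{theorem}\label{thm:sm}
Under the assumptions of Theorem~\ref{thm:fw}, $D_{\mathrm m}$ has the same feasible region as $D$. Its direction finding and line search steps are solved by \eqref{eq:u}--\eqref{eq:gh}, with $s_i$ and $h$ replaced throughout by
\begin{equation}\label{eq:tilde}
 \tilde s_i:=\Psi_i^\top w(A)+\gsm\alpha_i,\qquad
 \tilde h:=\lambda n\|w(\Delta A)\|^2+\gsm\|\Delta A\|_{\mathrm F}^2 .
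\end{equation}
The subgradient in \eqref{eq:u} is still that of the unsmoothed loss $\Phi$.
\end{theorem}
The proof is in Section~\ref{sec:pf-sm}.

The main text of the arXiv version of~\cite{THZK} prints $-\gsm\alpha_i$ in $\tilde s_i$, and the coefficient $\gsm/(\lambda n)$ in $\tilde h$. Both are misprints. The equations in the appendix of that paper lead to \eqref{eq:tilde}, and Section~\ref{sec:example} shows that the printed versions fail.

The proofs of Theorems~\ref{thm:fw} and~\ref{thm:sm} do not use that $e_{y_i}$ is a unit vector. They remain valid if example $i$ has its own loss with $\Phi_i(2s-c_i)=2\Phi_i(s)$, and $c_i$ replaces $e_{y_i}$. For instance, the structured hinge loss $\max_j(s_j-s_y+\Delta_j)$, with any cost vector $\Delta$ such that $\Delta_y=0$, is covered by taking $c_i=-\Delta$.

\section{Evaluation}

This section compares the proof with the earlier ones and checks the smoothed update on an example.

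\subsection{Comparison with Earlier Proofs}

The proof in~\cite{THZK} imports two lemmas from~\cite{KH}, one for the form of the dual and one for the solution of the linear program. It then computes the gradient and the line search separately. For the Moreau envelope, it enlarges the feature matrices, poses a second primal problem and proves that its dual is $D_{\mathrm m}$. Here the two lemmas are replaced by the one-line arguments \eqref{eq:scale} and \eqref{eq:tight}. The single expansion \eqref{eq:expand} serves both steps, and no second problem is posed.

The theorem can also be derived from~\cite{LJSP} by treating each vertex of $\mathcal B$ as a structured output. That gives a different dual, with one variable per vertex and example. To return to $D$ and to an \emph{arbitrary} subgradient, one must still show that feasible points come from mixtures of vertices and that subgradients come from mixtures of maximizing vertices. Neither fact is needed here.

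The shortest earlier route that we know combines~\cite{Bach} with two general results. The first is that the conjugate of the support function of a closed convex set is the indicator of that set. The second is that $f^{**}=f$ for closed proper convex $f$~\cite[Theorems~13.2 and~12.2]{Rock}. Both rest on the separation theorem. The present proof replaces the first by a change of variable and the second by completing a square.

\subsection{A Numerical Example}\label{sec:example}

Take $n=1$, $m=2$, $y_1=1$, $\Psi_1=0$, $\lambda=2$ and $\gsm=1$, with the max hinge loss. The points $\alpha_1=a\,(1,-1)^\top$ with $0\le a\le1$ are feasible, and $D_{\mathrm m}=a-a^2$ on them. Start from $a=1$.

Theorem~\ref{thm:sm} gives $\tilde s_1=(1,-1)^\top$, $u_1=0$, $g=1$ and $\tilde h=2$. The step is $1/2$ and reaches the maximizer $a=1/2$. With the misprinted sign, $\tilde s_1=(-1,1)^\top$ and $u_1=\alpha_1$, so the iterate never moves. With the correct sign and the misprinted coefficient, the step is $1$ and overshoots to $a=0$.

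\section{Conclusions}

We have reproved the closed forms of Tajima et al.\ for every mdos-type loss, every choice of subgradient and every smoothing parameter. They follow from the doubling identity \eqref{eq:double} alone. To apply the algorithm to a new convex loss, it is therefore enough to check this identity and to supply a subgradient.

\appendix

\section{Proof for Theorem~\ref{thm:mdos}}\label{sec:pf-mdos}

For a permutation $\sigma$ of $[m]$ and $J\subseteq[m]$, let $\beta_{\sigma,J}:=\sum_{j\in J}\rho_je_{\sigma(j)}$. The rearrangement inequality~\cite[Theorem~368]{HLP} states that $\sum_j\rho_jx_{\sigma(j)}$ is largest when $\sigma$ sorts $x\in\bR^m$ in decreasing order.

Applied to $z$, it shows that $\Phi_{\mathrm{wtk}}(s;y)$ is the maximum of $\langle\beta_{\sigma,J},z\rangle$ over all $\sigma$ and $J\in\{\emptyset,[m]\}$, attained at $\sigma=\pi$ and the stated $J$. Applied to the positive part of $z$, it gives, for all $\sigma$ and $J$,
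\[
 \langle\beta_{\sigma,J},z\rangle\le\sum_{j=1}^m\rho_j\max\{0,z_{\sigma(j)}\}\le\Phi_{\mathrm{wu}}(s;y),
\]
with equality at $\sigma=\pi$ and $J=\{j\mid z_{\pi(j)}>0\}$. In each case, take $\mathcal B$ to be the convex hull of the finitely many vectors $\beta_{\sigma,J}$ used.
\qedline

\section{Proof for Theorem~\ref{thm:fw}}\label{sec:pf-fw}

In the supremum defining the conjugate, substitute $2s-e_y$ for $s$. This is a bijection of $\bR^m$, so \eqref{eq:double} gives
\begin{equation}\label{eq:scale}
 \Phi^*(-u;y)=\sup_s\big\{-\langle u,2s-e_y\rangle-2\Phi(s;y)\big\}
 =\langle u,e_y\rangle+2\Phi^*(-u;y).
\end{equation}
For $u\in F_y$ the conjugate is finite, and we can solve for it:
\begin{equation}\label{eq:conj}
 \Phi^*(-u;y)=-\langle u,e_y\rangle .
\end{equation}
Hence $nD(A)=\sum_i\langle\alpha_i,e_{y_i}\rangle-\frac{\lambda n}2\|w(A)\|^2$ on the feasible region. The map $w$ is linear, and $\lambda n\langle w(\Delta A),w(A)\rangle=\sum_i\langle u_i-\alpha_i,s_i\rangle$. Expanding the square gives, for every feasible $U$ and $\gamma\in[0,1]$,
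\begin{equation}\label{eq:expand}
 nD(A+\gamma\Delta A)=nD(A)+g\gamma-\tfrac12h\gamma^2,
\end{equation}
with $g$ and $h$ as in \eqref{eq:gh}.

\subsection{Proof for Direction Finding Step}\label{sec:pf-dir}

By \eqref{eq:expand}, the objective of \eqref{eq:dir} is $g/n$. It thus suffices to maximize $\langle u,e_{y_i}-s_i\rangle$ over $u\in F_{y_i}$ for each $i$. For such $u$, equation \eqref{eq:conj} and the definition of the conjugate give
\begin{equation}\label{eq:tight}
 \langle u,e_{y_i}-s_i\rangle=\langle-u,s_i\rangle-\Phi^*(-u;y_i)\le\Phi(s_i;y_i).
\end{equation}
If $-u_i\in\partial\Phi(s_i;y_i)$, the supremum defining $\Phi^*(-u_i;y_i)$ is attained at $s_i$. It is therefore finite, so $u_i\in F_{y_i}$, and equality holds in \eqref{eq:tight} for $u=u_i$. Hence $u_i$ is a maximizer.

\subsection{Proof for Line Search Step}\label{sec:pf-line}

By \eqref{eq:expand}, the line search maximizes $g\gamma-\frac12h\gamma^2$ on $[0,1]$. For $h>0$ this is a concave parabola with vertex at $g/h$. For $h=0$ it is linear with slope $g$. In both cases \eqref{eq:gamma} is a maximizer.
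\qedline

\section{Proof for Theorem~\ref{thm:sm}}\label{sec:pf-sm}

We use the standard identity
\begin{equation}\label{eq:envconj}
 \Phi_{\mathrm m}^*(-\alpha;y)=\Phi^*(-\alpha;y)+\frac{\gsm}2\|\alpha\|^2,
\end{equation}
which is verified directly in Section~\ref{sec:deriv}. It gives $nD_{\mathrm m}(A)=nD(A)-\frac{\gsm}2\|A\|_{\mathrm F}^2$, so the feasible region is unchanged. Between $A$ and $A+\gamma\Delta A$, the new term changes by
\[
 -\gamma\sum_{i=1}^n\langle u_i-\alpha_i,\gsm\alpha_i\rangle-\frac{\gamma^2}2\,\gsm\|\Delta A\|_{\mathrm F}^2 .
\]
Thus \eqref{eq:expand} holds for $D_{\mathrm m}$ with $\tilde s_i$ and $\tilde h$ in place of $s_i$ and $h$. Sections~\ref{sec:pf-dir} and~\ref{sec:pf-line} are valid for arbitrary vectors $s_i$ and any $h\ge0$, so they complete the proof.

\subsection{Derivation of \eqref{eq:envconj}}\label{sec:deriv}

By \eqref{eq:conj}, the definition of the envelope reads
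\begin{equation}\label{eq:env}
 \Phi_{\mathrm m}(s;y)=\sup_{u\in F_y}\Big\{\langle u,e_y-s\rangle-\frac{\gsm}2\|u\|^2\Big\}.
\end{equation}
Inequality \eqref{eq:tight} holds at every score vector, so $\Phi_{\mathrm m}\le\Phi$ and hence $\Phi_{\mathrm m}^*\ge\Phi^*$. Both sides of \eqref{eq:envconj} are therefore $+\infty$ when $\alpha\notin F_y$. When $\alpha\in F_y$, the choice $u=\alpha$ in \eqref{eq:env} gives, for all $s$,
\[
 -\langle\alpha,s\rangle-\Phi_{\mathrm m}(s;y)\le-\langle\alpha,e_y\rangle+\frac{\gsm}2\|\alpha\|^2 .
\]
Equality holds at $s=e_y-\gsm\alpha$, because there the expression in braces equals $\frac{\gsm}2(\|\alpha\|^2-\|u-\alpha\|^2)$ and is largest at $u=\alpha$. Taking the supremum over $s$ and using \eqref{eq:conj} yields \eqref{eq:envconj}.
\qedline

\end{document}
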